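\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\allowdisplaybreaks

\begin{document}

\title{Constant-Overhead Private Updates for Large Batches of Finite-State Machines, and the Two-Database Rate-Privacy-Storage Exponent of Top $r$ Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of privately updating a state that is secret shared among non-colluding, honest-but-curious databases. We show that two databases, interacting with users who share no secret, can run many copies of any finite-state machine with perfect privacy and zero error for an unlimited time. The amortized communication is within an absolute constant of the length of the inputs and outputs, whatever the size of the state. The scheme needs a number of copies that is at least exponential in the bit length of the state. For federated learning (FL) over $\F_q$ with top $r$ sparsification and downlink rate at most $r$, in the limit of a large model, it gives the optimal cost of $\Theta(r\log(q/r))$ bits per parameter per round, with linear storage and zero leakage over all rounds. We also prove a rate-privacy-storage converse for arbitrary interactive, nonlinear schemes. With two databases, $r^\alpha$ bits of storage per parameter above the minimum ($0\le\alpha\le1$), and leakage $\beta r\log(1/r)$, the optimal cost is $r^{\min\{1,\,1-\alpha+\beta q/(q-1)\}+o(1)}$ as $r\to0$ with $q$ fixed. For $N>2$ databases, we find the exponent at zero leakage, and the coefficient of $\beta$ within a factor $N-1$.
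\end{abstract}

\section{Introduction}
The updates that users send in federated learning (FL) \cite{FL} can expose their training data \cite{leak}. With top $r$ sparsification, a user changes only a fraction $r$ of the $L$ parameters, and both the values and the positions of the changes are sensitive. Secret sharing hides the values cheaply. The positions are harder to hide, since a database can see which of its symbols are rewritten.

Vithana and Ulukus \cite{VU,VUlong} hide the positions with a permutation known to all users. Their schemes store $O(L^2)$ symbols at zero leakage, and store less when the model is cut into segments and some leakage is allowed. Permutation matrices of full size also appear in the recent aggregation scheme \cite{TZT}. The guarantee of \cite{VU,VUlong} covers one round. Since the permutation is reused, a database that watches two rounds learns how much the two updates overlap. No converse is given, so these works leave open whether rate, privacy and storage must be traded at all.

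This is a case of a more general question: must the cost of a private update grow with the size of the hidden state? Under computational assumptions, fully homomorphic encryption \cite{Gentry} shows that it need not. Without them, the generic method is to download the state and share it again. Amortized gate-by-gate secure computation \cite{CCXY} pays for the circuit of the transition function, and the communication-free automata of \cite{DGGK} take inputs that all servers see. More is known when the state is an array of $n$ words \cite{GO,OS}. Three servers achieve perfect security with overhead $O(\log^2n)$ \cite{CKNPS}, and statistical security with $O(\log^3n/\log\log n)$ bits per access to a short word \cite{Meta}. Information theoretic distributed point functions \cite{BGIK} write without interaction, and with three servers their keys are now quasi-polynomial in $\log n$ \cite{BPP}. On segments of $n\approx1/r$ parameters over a fixed field, each of these methods exceeds the length of the update by a factor that grows with $1/r$.

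In this paper, we show that for large batches the size of the state does not matter. Two databases can run many copies of any finite-state machine with constant overhead. We know of no earlier information theoretic result of this kind, even for arrays of short words. The databases keep one label for each copy, in a secretly permuted order, and every step adds a digit to each label. Copies with equal labels have had equal inputs. The databases sort the incoming shares by label, and the user computes all outputs in the sorted order from a small codebook, without downloading the states of individual copies. Dummy copies keep all labels exactly equally frequent, so that one permutation gives perfect privacy for many steps.

Applied to FL, this gives the optimal order of communication with linear storage and no leakage. A tradeoff does exist, but it appears when the storage is close to the minimum that secrecy requires. We prove a converse there, and determine the exponent of the three-way tradeoff for two databases.

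Several ingredients are known. Segments and secret permutations come from \cite{VU}, and the masks used to apply a permutation come from secret-shared shuffling \cite{CGP}. The labels are a form of homophonic coding \cite{Gunther}. Very large batches give constant rate for conditional disclosure of secrets in \cite{AA}. Buffering with periodic rebuilding is from \cite{GO,OS}, access to two of three copies is from \cite{UW,DM}, and the exchange of leakage for sparse noise is studied in \cite{BEWX}. The converse uses conditionally independent copies as in \cite{ZY}, and a quantity from the region of tension of \cite{PP}.

\section{Problem Formulation}\label{problem}
There are $N\ge2$ deterministic databases, which follow the protocol and do not communicate or collude. A coordinator places the initial storage and leaves. In each round $t=1,2,\dotsc$, a new user exchanges messages with the databases, possibly several times. Users have private randomness, but they share no secret and carry no state between rounds. Computation is unrestricted. The transcript between a user and a database is prefix-free, so its entropy is at most its expected length. We write $S_n^{[t]}$ for the storage of database $n$ after round $t$, and $V_n^{[t]}$ for its view, which consists of its initial storage and all its messages up to that round. Logarithms are to base 2.

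\emph{Finite-state machines:} A machine has a finite state set $\Sigma$, an alphabet $\mathcal{A}$ of size $A\ge2$, and a map from (state, input) to (new state, output). Inputs and outputs both lie in $\mathcal{A}$. A scheme \emph{runs $K$ copies privately} if each user supplies one input per copy and obtains all $K$ outputs without error, and the law of each view does not depend on the initial states or the inputs.

\emph{FL with sparsification:} The model is $W^{[t]}\in\F_q^L$, and $r,r'\in(0,\frac12]$ are rational. In round $t$, the databases are given a set $J^{[t]}$ of $r'L$ indices to be read. After reading, the user forms an update $\Delta^{[t]}\in\F_q^L$ whose support $X^{[t]}$ has size at most $rL$. The constraints below must hold for all $t$ and $n$, for every fixed sequence of read sets, and for every distribution of $(W^{[0]},\Delta^{[1]},\Delta^{[2]},\dotsc)$ independent of the randomness of the scheme. This covers updates computed from the values read.

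\emph{Correctness:} With probability one, the user learns $J^{[t]}$ and the entries of $W^{[t-1]}$ in $J^{[t]}$, where $W^{[t]}=W^{[t-1]}+\Delta^{[t]}$. Since any set may be read next, $W^{[t]}$ is a function of $(S_1^{[t]},\dotsc,S_N^{[t]})$.

\emph{Privacy of the values and the positions:} For a leakage rate $\epsilon\ge0$,
\begin{align}
I(W^{[0]},\Delta^{[1:t]};V_n^{[t]}\mid X^{[1:t]})&=0,\label{values}\\
I(X^{[1:t]};V_n^{[t]})&\le\epsilon tL.\label{positions}
\end{align}

\emph{Security of the model:}
\begin{align}
I(W^{[t]};S_n^{[t]})=0.\label{security}
\end{align}

\emph{Storage redundancy:} By correctness and \eqref{security}, any $N-1$ databases together store at least $L\log q$ bits. The redundancy is at most $\delta$ if, between rounds, each database stores at most
\begin{align}
L\Big(\frac{\log q}{N-1}+\delta\Big)\quad\text{bits}.\label{storage}
\end{align}

\emph{Total cost:} Take the expected number of bits sent in either direction in the first $t$ rounds, for the worst inputs and read sets, and divide by $tL$. The cost is the upper limit of this ratio as $t\to\infty$. It includes all maintenance traffic.

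A triple $(C,\delta,\epsilon)$ is \emph{achievable} if there are schemes with $L\to\infty$, at fixed $N,q,r,r'$, whose cost, redundancy and leakage rate are at most $C+o(1)$, $\delta+o(1)$ and $\epsilon+o(1)$. Let $C^*(\delta,\epsilon)$ be the infimum of such $C$.

This formulation differs from \cite{VU} in four ways. Privacy covers all rounds jointly. Users share no secret but may interact with the databases. Sparsity is counted in parameters. Finally, the read sets are not derived from the private positions of earlier users.

\section{Main Result}\label{main}
Below, $c$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write
\begin{align}
\bar r=\max\{r,r'\},\qquad \eta=\bar r\log\frac{q}{\bar r},\qquad \kappa=\frac{q}{q-1}.
\end{align}

\begin{theorem}\label{machines}
Consider any finite-state machine, and let $s=\log(A|\Sigma|)$. For every $K\ge2^{cs\log(2s)}$, two databases can run $K$ copies privately for an unlimited number of rounds. Averaged over time, a round uses at most $cK\log A$ bits of communication and at most $c$ exchanges. Each database stores at most $cKs$ bits.
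\end{theorem}

\begin{theorem}\label{achievability}
For all $N\ge2$, $\delta\ge0$ and $b\in[\bar r,1]$,
\begin{align}
C^*\Big(\delta,\frac r\kappa\log\frac1b\Big)\le c\Big(N\eta+\min\Big\{1,\frac\eta\delta\Big\}\,b\log\frac qb\Big).\label{upper}
\end{align}
For $b=1$, the term $N\eta$ can be replaced by $\eta$, and the schemes have exactly zero leakage.
\end{theorem}

\begin{theorem}\label{converse}
Every achievable triple satisfies $C\ge\eta/2$ and, for every $\theta\in(0,\frac12)$,
\begin{align}
\frac{(N-1)\epsilon}{r}\ge\Big(\frac1\kappa-\theta\Big)\log\frac{\theta^2r}{3C\,(r+(N-1)^2\delta)}-2.\label{lower}
\end{align}
\end{theorem}

\begin{corollary}\label{tradeoff}
If $\delta\ge\log q$, then $C^*(\delta,\epsilon)=\Theta(\eta)$ for all $N\ge2$ and $\epsilon\ge0$. Next, fix $N$, $q$, $\alpha\in[0,1]$ and $\beta\ge0$, and let $r\to0$ with $r'\le r$. Then
\begin{align}
r^{\min\{1,\,1-\alpha+(N-1)\kappa\beta\}+o(1)}\le C^*\Big(r^\alpha,\beta r\log\frac1r\Big)\le r^{\min\{1,\,1-\alpha+\kappa\beta\}+o(1)}.
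\end{align}
The exponents agree if $N=2$ or $\beta=0$; see Table~\ref{table}.
\end{corollary}

\begin{IEEEproof}
For the first claim, use $b=1$ and $C\ge\eta/2$. For the upper bound in the second, use $b=r^{\min\{1,\kappa\beta\}}$. For the lower bound, use $r+(N-1)^2r^\alpha\le N^2r^\alpha$ in \eqref{lower}, let $r\to0$ and then $\theta\to0$, and combine with $C\ge\eta/2$.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Optimal total cost. In the last two rows, $N$ and $q$ are fixed and $r'\le r\to0$.}
\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
databases & redundancy $\delta$ & leakage rate $\epsilon$ & $C^*(\delta,\epsilon)$\\
\hline
$N\ge2$ & at least $\log q$ & any, including $0$ & $\Theta(\bar r\log(q/\bar r))$\\
\hline
$N\ge2$ & $r^\alpha$ & $0$ & $r^{1-\alpha+o(1)}$\\
\hline
$N=2$ & $r^\alpha$ & $\beta r\log(1/r)$ & $r^{\min\{1,\,1-\alpha+\kappa\beta\}+o(1)}$\\
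\hline
\end{tabular}
\end{table}

\begin{remark}
The generic method costs $\Theta(Ks)$ bits per round, and the ratio $s/\log A$ can be arbitrarily large. The order $K\log A$ in Theorem~\ref{machines} is needed even without privacy, for instance by a machine that outputs its previous input.
\end{remark}

\begin{remark}
The bound $C\ge\eta/2$ does not use privacy. Thus, once there is one spare symbol per parameter, neither leakage nor more storage saves more than a constant factor. At the other end, \eqref{lower} with $\delta=\epsilon=0$ and $\theta=\frac14$ gives $C\ge2^{-14}$. At minimum storage, a private round costs a number of bits linear in $L$, however small $r$ is.
\end{remark}

\begin{remark}
The logarithmic lower bound for oblivious RAM \cite{LN} counts memory probes. It does not limit our communication, because our databases permute and sort locally.
\end{remark}

\begin{remark}
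These results are asymptotic. In the first row of Table~\ref{table}, our scheme needs $L$ at least exponential in $1/\bar r$, so it is not practical. Privacy holds against databases, and is not claimed against other users. We do not determine the coefficient of $\beta$ for $N>2$.
\end{remark}

\section{Proposed Scheme}\label{scheme}
To \emph{share} a vector $v$ over a finite abelian group, a user draws a fresh uniform vector $u$, and sends $u$ to database 1 and $v-u$ to database 2. To \emph{deposit} $v$ is to share it for storage, so that a later user can retrieve it. The shares that one database receives are uniform, mutually independent, and independent of the shared vectors.

\subsection{Case 1: Finite-State Machines}
We first treat a bounded number of steps, in which each output may depend on the entire history of its copy.

\begin{lemma}\label{epoch}
Let $T\ge1$, $M=2TA$ and $K\ge M^T$, and let $f_t:\mathcal{A}^t\to\mathcal{A}$, $t\le T$, be arbitrary. There is a two-database protocol consisting of an initialization, up to $T$ steps and a closing, each of which may be run by a different user, with the following properties.
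\begin{enumerate}
\item In step $t$, the user supplies $x_{j,t}\in\mathcal{A}$ and learns $f_t(x_{j,1},\dotsc,x_{j,t})$ for every $j\le K$. The closing user learns all inputs supplied so far.
\item The total communication and the storage are $O(KT\log M)$ bits. The initialization, each step and the closing take $O(1)$ exchanges.
\item For a given number of steps, the law of each view does not depend on the inputs.
\end{enumerate}
\end{lemma}

We describe one group of $G=M^T$ slots. The first $(M-A)^T$ slots are \emph{real}, and the others are dummies. By Bernoulli's inequality,
\begin{align}
(M-A)^T=G\Big(1-\frac1{2T}\Big)^T\ge\frac G2.
\end{align}
Hence independent groups with at most $4K$ slots in total, run in parallel, hold all $K$ copies. Unused real slots receive a fixed input. Dummies receive a symbol $\perp$, and we regard $\mathcal{A}\cup\{\perp\}$ as a subset of $\Z_M$. A permutation acts on a list by $(\pi v)_{\pi(j)}=v_j$.

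\subsubsection{Initialization}
The user draws independent uniform permutations $\pi_1,\pi_2$ of the slots, and sends $\pi_n$ to database $n$. Let $\pi=\pi_2\pi_1$. For each step, each $n\in\{1,2\}$ and each sign, the user draws a uniform pad $p\in\Z_M^G$ and deposits $(p,\pi_n^{\pm1}p)$.

A later user can now apply $\pi_n^{\pm1}$ to a vector $v$ without downloading $\pi_n$. It retrieves the corresponding pair, sends $v+p$ to database $n$, receives $\pi_n^{\pm1}(v+p)$, and subtracts $\pi_n^{\pm1}p$. Each pad is used once.

After $t$ steps, slot $j$ has a label $\lambda_t(j)\in\Z_M^t$, which extends $\lambda_{t-1}(j)$ by one digit. We maintain three invariants, which are trivial for $t=0$.
\begin{enumerate}
\item[(a)] Every string in $\Z_M^t$ is the label of exactly $M^{T-t}$ slots, of which at most $(M-A)^{T-t}$ are real.
\item[(b)] A deposited \emph{codebook} maps the strings of lengths $1,\dotsc,t$ to $\mathcal{A}$. It maps $\lambda_u(j)$ to $x_{j,u}$ for every real $j$ and $u\le t$.
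\item[(c)] Both databases hold the permuted list $\pi\lambda_t$.
\end{enumerate}

\subsubsection{Reading Phase of Step $t$}
Let $x\in\Z_M^G$ be the vector of inputs. The user computes $\pi x$ with two pads. Let $\sigma$ be the permutation that sorts the list $\pi\lambda_{t-1}$, with ties broken by position. Both databases know $\sigma$. The user shares $\pi x$, and each database applies $\sigma$ to its share and returns it.

The user now has $\sigma\pi x$. By (a), this vector consists of $M^{t-1}$ consecutive blocks of equal length, one for each label in a known order. The user retrieves the codebook, which by (b) gives the earlier inputs of every real entry in each block. It evaluates $f_t$ on these entries and obtains $\sigma\pi y$, where $y$ is the vector of outputs, with zeros at the dummies. It then shares this vector to have $\sigma^{-1}$ applied, and uses two more pads to apply $\pi^{-1}$. This yields $y$.

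\subsubsection{Writing Phase of Step $t$}
The user gives a new digit to every entry of $\sigma\pi x$, one block at a time. Put $h=(M-A)^{T-t}$, and suppose that $a\in\mathcal{A}$ occurs $m_a$ times in the block. Reserve $\lceil m_a/h\rceil$ digits for $a$. There are enough digits, since (a) gives
\begin{align}
\sum_{a\in\mathcal{A}}\Big\lceil\frac{m_a}{h}\Big\rceil\le(M-A)+A=M.
\end{align}
Spread the $m_a$ entries over the digits reserved for $a$, with at most $h$ on each. Then fill every digit to exactly $M^{T-t}$ entries with dummies. This uses up the block, which has $M^{T-t+1}$ entries. We make these choices by a fixed rule. The result is a table of quotas, depending only on the counts $(m_a)$, that says how many entries with each symbol of $\mathcal{A}\cup\{\perp\}$ receive each digit.

The user draws an assignment of digits \emph{uniformly among those that meet the quotas}, and sends it to both databases. They undo $\sigma$ and append the digits to their lists. The user also deposits the next level of the codebook, which maps each new label to the symbol for which its last digit was reserved, or to a fixed symbol if there is none. The three invariants are preserved.

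For example, let $A=T=2$, so that $M=8$ and 36 of the 64 slots are real. In step 1 we have $h=6$. The counts $(31,5)$ reserve $6+1$ digits, and the counts $(18,18)$ reserve $3+3$. In both cases, the databases see each of the eight digits exactly eight times.

\subsubsection{Closing and Cost}
The closing user downloads $\pi_1$, $\pi_2$, $\pi\lambda_t$ and the codebook. It recovers all inputs by (b), and the databases erase their data. A permutation or a list of labels takes at most $GT$ symbols of $\Z_M$, all pads take $O(GT)$, and the codebook takes at most $M+\dots+M^T\le2G$. Each step therefore exchanges $O(G)$ symbols. The initialization, the closing and the storage take $O(GT)$ symbols.

\subsubsection{Privacy}
Fix the inputs and a database $n$. The closing sends it no data, and a shorter run is a prefix of a full one, so we may assume that there are $T$ steps.

Condition on $\pi_1$, $\pi_2$, the pads and $\lambda_{t-1}$. As a function on the original slots, the new digits are uniform over all assignments that meet the quotas in each label class. This set of assignments depends only on $\lambda_{t-1}$ and the inputs, and not on the order in which the slots were shown to the user. By induction, $\lambda_T$ is independent of the permutations and the pads.

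By (a), $\lambda_T$ is a bijection from the slots to $\Z_M^T$. Given $\pi_n$ and $\lambda_T$, the permutation $\pi$ is uniform. Hence $\pi\lambda_T$ is a uniform ordering of $\Z_M^T$, independent of $\pi_n$, for any inputs. All digit messages are functions of $\pi\lambda_T$.

Every other message to database $n$ is a share, or has the form $v+p$. Here $v$ is determined by the inputs and the permutations, and $p$ occurs elsewhere in this view only through shares. Given $(\pi_1,\pi_2,\lambda_T)$, these messages are therefore independent and uniform. The replies are functions of the messages received. This proves Lemma~\ref{epoch}.

\subsubsection{Proof of Theorem~\ref{machines}}
Let $T_0=\lfloor\log|\Sigma|/\log A\rfloor+1\le s/\log A$, so that $T_0$ symbols describe a state. Put $T=2T_0$. Bundle the copies in sets of $m=\lceil\log(2T)\rceil$, padding the last set, and apply Lemma~\ref{epoch} to the bundles with alphabet $\mathcal{A}^m$. Then $M=2TA^m\le A^{2m}$. There are enough bundles if $K\ge mM^T$, and $\log(mM^T)=O(s\log(2s))$.

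Time is divided into epochs. In the first $T_0$ steps of an epoch, one user enters the current states as inputs; in the first epoch the coordinator does this. The other $T_0$ steps serve $T_0$ rounds, with $f_t$ computing the output of the machine from the loaded state and the later inputs. The last user closes the epoch, computes the new states, and starts the next epoch with fresh randomness.

An epoch uses $O(T_0)$ exchanges, and $O(\frac KmT\log M)=O(KT_0\log A)$ bits of communication and storage. For fixed initial states and inputs, the views in different epochs are independent, and each has a fixed law. This proves the theorem.

\subsection{Case 2: Top $r$ Sparsification}
We keep an old version of the model at minimum storage, and use Lemma~\ref{epoch} to keep a journal of the recent updates, with one copy per segment. The difficulty is that an update may be concentrated in a few segments.

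Let $k=\bar rL$, $B=27k$ and $\ell=\lceil L/B\rceil\le1/\bar r$. Pad the index set to size $B\ell$. A \emph{layout} is a triple of partitions of this set, each into $B$ segments of size $\ell$. It \emph{serves} a set $X$ if every $i\in X$ can be assigned two of its three segments so that no segment is assigned twice.

\begin{lemma}\label{layouts}
Let $B\ge(4eT)^2$, $D=\lceil2L/\log B\rceil$ and $F=2TD$. There is a list of $F$ layouts such that every $X\subseteq\{1,\dotsc,L\}$ with $|X|\le k$ is served by all but at most $D$ of them.
\end{lemma}

\begin{IEEEproof}
Fix $X$, and draw three independent uniform partitions. If they do not serve $X$, then by Hall's theorem some $j$ elements of $X$ have all their segments inside a set of $2j-1$ segments. For given elements and a given set with $u_1,u_2,u_3$ segments from the three partitions, this has probability at most $(u_1u_2u_3/B^3)^j\le(2j/3B)^{3j}$. Since $\binom{3B}{2j-1}\le\frac jB\binom{3B}{2j}$, the failure probability is at most
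\begin{align}
\sum_{j=1}^k\Big(\frac{ek}j\Big)^j\frac jB\Big(\frac{3eB}{2j}\Big)^{2j}\Big(\frac{2j}{3B}\Big)^{3j}
=\frac1B\sum_{j=1}^kj\Big(\frac{2e^3}{81}\Big)^j\le\frac2B.
\end{align}
Among $F$ independent layouts, $D$ or more fail with probability at most $\binom FD(2/B)^D\le(4eT/B)^D\le B^{-D/2}\le2^{-L}$. There are fewer than $2^L$ sets $X$.
\end{IEEEproof}

\subsubsection{Initialization}
Divide the model into $P=L/(N-1)$ subpackets $(W_{i,1},\dotsc,W_{i,N-1})$, and put $W_{i,N}=0$. Database $n$ stores $W_{i,n}+Z_i$ for each $i$, where the $Z_i$ are independent and uniform in $\F_q$. We call this the \emph{base}. It has zero redundancy, and any parameter is the difference of two of its symbols.

An epoch has at most $\tau$ rounds, where $1\le\tau\le1/\bar r$ is chosen below. Each round uses two steps, so $T=2\tau$. Fix a public list as in Lemma~\ref{layouts}. The first user of the epoch deposits a uniform index $\omega\in\{1,\dotsc,F\}$, which selects the layout. It also deposits $F$ bits that record which layouts have been \emph{struck}, initially none. Note that $F=o(L)$.

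This user then initializes Lemma~\ref{epoch} at databases 1 and 2, with $K=3B$ copies. The input of a segment is either idle, a read of an offset, or a write with an offset, a tag in $\{1,2,3\}$ and a value. A read returns, for each tag, the sum of the values written so far to that offset with that tag. An alphabet of size $A=5\ell q^3$ suffices. Thus $M\le20q^3/\bar r^2$ and $\log M=O(\log(q/\bar r))$. The hypotheses of both lemmas hold for large $L$.

Each step concerns a set, either $J^{[t]}$ or $X^{[t]}$. Before the step, the user retrieves $\omega$ and the record. It strikes exactly $D$ new layouts, including all unstruck layouts that do not serve the set, by a fixed rule that ignores $\omega$. It deposits the new record. If $\omega$ is struck, the epoch ends early. Otherwise, layout $\omega$ serves the set and the step is carried out.

\subsubsection{Reading Phase}
One database sends $J^{[t]}$, and the databases send two base symbols for each index in it. This takes $O(\eta L)$ bits. In one step of the journal, the user reads each index at its two assigned segments. All other segments are idle.

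\subsubsection{Writing Phase}
In one step of the journal, the user writes each nonzero update to the two segments assigned to its index. The tag is the number of the partition that was left out.

Consider a later read of that index, and a tag $g$. At least one of the two segments read lies outside partition $g$, and that segment has received every write to the index with tag $g$. The reader therefore obtains all three sums. Adding them to the base value gives the current parameter.

\subsubsection{End of an Epoch}
After $\tau$ rounds, or when $\omega$ is struck, the current user closes the journal and learns all its writes. It completes its round locally if necessary. Let $\Gamma$ be the sum of all updates of the epoch, including its own, with $\Gamma_{i,N}=0$. Call a subpacket \emph{touched} if it meets the support of any of these updates.

Let $\nu_b$ be the law of a symbol that is uniform in $\F_q$ with probability $b$, and zero otherwise. The user draws independent symbols $Z_i'$, uniform for touched subpackets and with law $\nu_b$ for the others. It sends
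\begin{align}
Y_n=(\Gamma_{i,n}+Z_i')_{i=1}^P
\end{align}
to database $n$, using a Shannon code for $\nu_b^{\otimes P}$. The database adds $Y_n$ to its base and discards it. The base now encodes the current model.

\subsubsection{Privacy and Security}
Fix all inputs. Within an epoch, the sets struck at the $T$ steps are disjoint, have size $D$, and do not depend on $\omega$. Hence $\omega$ is struck at each given step with probability $\frac1{2T}$, and survives with probability $\frac12$. The law of the schedule of epochs and steps is therefore the same for all inputs.

Given the indices $\omega$ of all epochs, the inputs to the journal are fixed. By Lemma~\ref{epoch}, a database's view of the journal then has a law that depends only on the schedule. Its initial base is uniform and independent of this view. Given the schedule, the vectors $Y_n$ are independent of both. Their entries are independent, uniform on touched subpackets, and have law $\nu_b$ elsewhere. So the law of the whole view depends only on the supports, which proves \eqref{values}. The stored base remains uniform and independent of the stored journal, which proves \eqref{security}.

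Compare the law of the view with a reference law in which all entries of each $Y_n$ have law $\nu_b$. Each touched subpacket adds to the relative entropy the amount
\begin{align}
\frac{q-1}q\log\frac1b+\frac1q\log\frac1{q(1-b)+b}\le\frac1\kappa\log\frac1b.
\end{align}
There are at most $trL$ such terms in $t$ rounds. Mutual information is at most the average relative entropy to any fixed reference law. Thus \eqref{positions} holds with $\epsilon=\frac r\kappa\log\frac1b$.

\subsubsection{Cost and Storage}
The journal uses at most $c_0\tau\eta L+o(L)$ bits of storage, and of communication per epoch, for an absolute $c_0\ge1$. Choose
\begin{align}
\tau=\Big\lfloor\frac{\min\{\delta,\log q\}}{c_0\eta}\Big\rfloor\le\frac1{\bar r},
\end{align}
so that the redundancy is at most $\delta+o(1)$. If this gives $\tau=0$, we omit the journal and send the vectors $Y_n$ in every round. Let $\tau'=\max\{\tau,1\}$. Then $1/\tau'\le\min\{1,2c_0\eta/\min\{\delta,\log q\}\}$.

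We have $H(\nu_b)\le b\log(eq/b)\le3b\log(q/b)$, and every symbol has probability at least $b/q$ under $\nu_b$. Since $NP\le2L$, the expected total length of $Y_1,\dotsc,Y_N$ is at most
\begin{align}
6Lb\log\frac qb+N\tau'rL\log\frac qb+N.
\end{align}
For $b=1$ it is at most $2L\log q+N$. Each epoch has full length with probability at least $\frac12$, independently of the others, so the expected number of epochs begun in $t$ rounds is at most $2\lceil t/\tau'\rceil$. As $r\log(q/b)\le\eta$, the cost is
\begin{align}
O\Big(N\eta+\frac b{\tau'}\log\frac qb\Big),
\end{align}
with $\eta$ in place of $N\eta$ when $b=1$. For $\delta\le\log q$, this is \eqref{upper}. For $\delta>\log q$, the second term is $O(\eta)$, because $b\log(q/b)\le2\log q$. This proves Theorem~\ref{achievability}.

\begin{remark}
With $O(L\log q)$ bits of storage, users can also choose their read sets privately. Take $\tau=\lceil(\log q)/\eta\rceil$, drop the base, and load the parameters of every segment at the start of each epoch, as in the proof of Theorem~\ref{machines}. This takes $O(\tau)$ more steps, and a read now also returns the loaded value. The journal hides $J^{[t]}$ exactly as it hides $X^{[t]}$. For fixed $\bar r$ and $q$ and large $L$, this is a perfectly secure two-server oblivious RAM for batches of $\bar rL$ accesses, with expected amortized cost $O(\log(q/\bar r))$ bits per access.
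\end{remark}

\section{Converse}\label{conv}
\subsection{The Cost Without Privacy}
Let the updates be independent and uniform among the vectors with exactly $rL$ nonzero entries. Then $\Delta^{[t]}$ is independent of the storage before round $t$, and is determined by that storage and the transcripts of round $t$. Using $\binom L{rL}\ge r^{-rL}$ and $q/r\ge4$, we get $C\ge r\log\frac{q-1}r\ge\frac r2\log\frac qr$.

Next, fix the updates, and let the model and the read sets be independent and uniform. The transcripts and the user's randomness determine the read set and its values, so $C\ge r'\log\frac q{r'}$. Together, these bounds give $C\ge\eta/2\ge r$.

\subsection{Mixing Old and New Storage}
To prove \eqref{lower}, we combine the old storage of one database with the new storage of the others. If little was communicated, this mixture nearly determines the model. At each updated position, an estimate formed from it must disagree with the old model or the new one. Such disagreements are rare, and so they reveal the updated positions.

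Put $\bar\delta=(N-1)^2\delta$, $T=\lfloor\bar\delta/(\theta^2r)\rfloor+1$ and $\rho=rT$. Then
\begin{align}
\bar\delta<\theta^2\rho,\qquad T\le\frac{r+\bar\delta}{\theta^2r}.\label{choice}
\end{align}
If $\rho\ge1$, then $3CT>1$ and the right side of \eqref{lower} is negative. So assume $\rho<1$. The first inequality in \eqref{choice} is strict, so for large $L$ it also holds for the actual redundancy of the scheme, which we again call $\delta$.

Fix the read sets, let $W^{[0]}$ be uniform, and divide time into windows of $T$ rounds. Independently in each window, the $T$ users update uniformly random disjoint sets of size $rL$, with independent uniform nonzero values.

Consider one window. Let $\Delta$ be the sum of its updates, and let $R$ be the support of $\Delta$, a uniform set of size $\rho L$. Let $W$ and $S=(S_1,\dotsc,S_N)$ be the model and the storage before the window, and let $W'=W+\Delta$ and $S'$ be those after it. Both models are uniform. The vector $\Delta$ is independent of $S$, and it is also independent of $W'$. Let $\Lambda L$ be the expected number of bits sent in the window.

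By correctness, \eqref{security} and \eqref{storage},
\begin{align}
H(S\mid S_n,W)=H(S)-H(S_n)-L\log q\le(N-1)\delta L,\label{rigid}
\end{align}
and the same holds for $S'$ and $W'$. Let $s_0$ denote the bound \eqref{storage}. For any $m\ne n$, we have $L\log q=H(W'\mid S_m')\le H(S_n')+(N-2)s_0$. Therefore
\begin{align}
H(S_n')\ge s_0-(N-1)\delta L\ge H(S_n)-(N-1)\delta L.\label{full}
\end{align}

Given $(S,\Delta)$, draw $\tilde S_2,\dotsc,\tilde S_N$ independently, each $\tilde S_n$ with the conditional law of $S_n'$. Write $\tilde S=(\tilde S_2,\dotsc,\tilde S_N)$ and $U=(S_1,\tilde S)$.

\begin{lemma}\label{hybrid}
We have $H(W\mid U)\le(\Lambda+\bar\delta)L$. If $Q$ is either a constant or $R$, then
\begin{align}
I(U;\Delta\mid W,Q)&\le\sum_{n=2}^NI(S_n,S_n';\Delta\mid W,Q)+\bar\delta L,\label{forward}\\
I(U;\Delta\mid W',Q)&\le(N-1)\,I(S_1,S_1';\Delta\mid W',Q)+2\bar\delta L.\label{backward}
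\end{align}
\end{lemma}

\begin{IEEEproof}
The storage $S_n'$ is determined by $S_n$ and the transcripts of database $n$. With \eqref{full}, this gives
\begin{align}
H(W\mid U)\le\sum_{n=2}^NH(S_n\mid S_n')\le\sum_{n=2}^NH(S_n'\mid S_n)+\bar\delta L\le(\Lambda+\bar\delta)L.
\end{align}
For any function $Y$ of $(S,\Delta)$, conditional independence gives
\begin{align}
I(\tilde S;S,\Delta\mid Y)\le\sum_{n=2}^NI(S_n';S,\Delta\mid Y).\label{subadd}
\end{align}
Since $\Delta$ is independent of $S$, the left side of \eqref{forward} is at most $I(\tilde S;\Delta\mid S,Q)$. Apply \eqref{subadd} with $Y=(S,Q)$. Each term satisfies
\begin{align}
I(S_n';\Delta\mid S,Q)\le I(S,S_n';\Delta\mid W,Q)\le I(S_n,S_n';\Delta\mid W,Q)+H(S\mid S_n,W),
\end{align}
and \eqref{rigid} yields \eqref{forward}.

By \eqref{security}, $S_1$ is independent of $(W,\Delta)$. Hence the left side of \eqref{backward} equals $I(\tilde S;\Delta\mid Y)$ with $Y=(S_1,W',Q)$. Apply \eqref{subadd} again. Each term satisfies
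\begin{align}
I(S_n';S,\Delta\mid Y)&\le I(S_1';S,\Delta\mid Y)+H(S'\mid S_1',W')\\
&\le I(S_1';\Delta\mid Y)+H(S\mid S_1,W)+H(S'\mid S_1',W'),
\end{align}
because $(Y,\Delta)$ determines $(S_1,W)$. Now \eqref{rigid} yields \eqref{backward}.
\end{IEEEproof}

Given $R$, the values of $\Delta$ are independent of $W$ together with the supports of all rounds, and likewise of $W'$ together with these supports. By \eqref{values}, the mutual informations on the right sides of \eqref{forward} and \eqref{backward} therefore vanish for $Q=R$. Thus
\begin{align}
I(U;\Delta\mid W,R)\le\bar\delta L,\qquad I(U;\Delta\mid W',R)\le2\bar\delta L.\label{novalues}
\end{align}

\subsection{The Mixture Reveals Positions}
\begin{lemma}\label{tension}
In each window,
\begin{align}
I(U;\Delta\mid W)+I(U;\Delta\mid W')\ge2\rho L\Big[\Big(\frac1\kappa-\theta\Big)\log\frac1{\Lambda+2\rho}-1\Big]-2\log(L+1).\label{tens}
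\end{align}
\end{lemma}

\begin{IEEEproof}
We may assume $\Lambda+2\rho\le1$, since otherwise the right side is negative. Let $\hat W_i$ be the most likely value of $W_i$ given $(U,W_{<i})$. Put $E_i=\hat W_i-W_i$ and $E_i'=\hat W_i-W_i'=E_i-\Delta_i$. Let $(\Delta_*,E,E')$ be the triple $(\Delta_i,E_i,E_i')$ at an independent uniform index $i$. Let $\chi$ indicate $\Delta_*\ne0$, so that $\Pr(\chi=1)=\rho$. The error probability of a most likely guess is at most the conditional entropy. By the chain rule and Lemma~\ref{hybrid}, $\Pr(E\ne0)\le\Lambda+\bar\delta$. Hence
\begin{align}
\Pr(E\ne0)\le\Lambda+2\rho,\qquad\Pr(E'\ne0)\le\Lambda+2\rho.\label{rare}
\end{align}

The variable $E_i$ is a function of $(U,W)$, and $E_i'$ is a function of $(U,W',\Delta_{<i})$. The chain rule therefore gives $H(\Delta\mid U,W)\le LH(\Delta_*\mid E)$ and $H(\Delta\mid U,W,R)\le LH(\Delta_*\mid E,\chi)$, and the same bounds for $(W',E')$. Also, $H(\Delta)\ge LH(\Delta_*)-\log(L+1)$ and $H(\Delta\mid R)=\rho L\log(q-1)$. It follows that
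\begin{align}
I(U;\Delta\mid W)&\ge L\,I(\Delta_*;E)-\log(L+1),\label{single}\\
I(U;\Delta\mid W,R)&\ge\rho L\,I(\Delta_*;E\mid\chi=1),\label{singlevalues}
\end{align}
and again the same holds for $(W',E')$.

Condition on $\chi=1$, so that $\Delta_*$ is uniform on the nonzero symbols. By \eqref{choice}, \eqref{novalues}, \eqref{singlevalues} and Pinsker's inequality, each of the pairs $(\Delta_*,E)$ and $(\Delta_*,E')$ is within total variation distance $\sqrt{(\ln2)\bar\delta/\rho}\le\theta$ of the product of its marginals. Let $p$ and $p'$ be the conditional probabilities of $E=0$ and $E'=0$. These events are the same as $E'=-\Delta_*$ and $E=\Delta_*$, respectively. Hence
\begin{align}
p\le\frac{1-p'}{q-1}+\theta,\qquad p'\le\frac{1-p}{q-1}+\theta.
\end{align}
Adding these gives $p+p'\le\frac2q+2\theta$, that is, $2-p-p'\ge2(\frac1\kappa-\theta)$.

Finally, let $d(\cdot\|\cdot)$ denote binary relative entropy. Data processing and \eqref{rare} give
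\begin{align}
I(\Delta_*;E)\ge\rho\,d\big(1-p\,\|\Pr(E\ne0)\big)\ge\rho\Big[(1-p)\log\frac1{\Lambda+2\rho}-1\Big].
\end{align}
Add the same bound for $(E',p')$, and use \eqref{single}.
\end{IEEEproof}

\subsection{Averaging over Time}
Take $m$ windows. From here on, subscripts on $\Delta$ and $W$ index windows: the sums are $\Delta_1,\dotsc,\Delta_m$, and $W_j$ is the model after window $j$. Let $V_n=V_n^{[mT]}$, which determines every storage state of database $n$ in these windows. The variables $W_0,\Delta_1,\dotsc,\Delta_m$ are independent. By \eqref{values} and \eqref{positions},
\begin{align}
\sum_{j=1}^mI(V_n;\Delta_j\mid W_{j-1})\le\sum_{j=1}^mI(V_n;\Delta_j\mid W_0,\Delta_{<j})\le\epsilon mTL.
\end{align}
The variables $W_m,\Delta_1,\dotsc,\Delta_m$ are independent as well, so
\begin{align}
\sum_{j=1}^mI(V_1;\Delta_j\mid W_j)\le\sum_{j=1}^mI(V_1;\Delta_j\mid W_m,\Delta_{>j})\le\epsilon mTL.
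\end{align}
By Lemma~\ref{hybrid} with constant $Q$, the left side of \eqref{tens} has average at most $2(N-1)\epsilon TL+3\bar\delta L$ over the windows. The right side of \eqref{tens} is convex and decreasing in $\Lambda$, and the average of $\Lambda$ is at most $CT$ in the limit. Letting $m\to\infty$ and then $L\to\infty$, we obtain
\begin{align}
2(N-1)\epsilon T+3\bar\delta\ge2rT\Big[\Big(\frac1\kappa-\theta\Big)\log\frac1{(C+2r)T}-1\Big].
\end{align}
Divide by $2rT$, and use \eqref{choice} and $C+2r\le3C$. This gives \eqref{lower} and proves Theorem~\ref{converse}.

\end{document}
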